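# Near-Optimal Sampling and Uniqueness Sets on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poincaré inequality on the unsampled nodes of a graph certifies a bandwidth below which signals are determined by their samples. We study how to choose $m$ nodes so that this bandwidth is as large as possible. For the inequality given by the Laplacian quadratic form, we give a deterministic polynomial-time algorithm that comes within an absolute constant factor of the optimum. It works on every weighted graph and never uses more than $m$ nodes. A randomized variant runs in nearly linear time and loses a polylogarithmic factor. The deterministic method also gives constant-factor guarantees for the removable constant used in graphon signal processing, for the smallest eigenvalue of a grounded Laplacian, and for the reduction of the spectral radius by node deletion. Finally, we determine where such guarantees end. Unless $\mathrm P=\mathrm{NP}$, the best bandwidth certified by the $s$-th power of the Laplacian can be approximated within a constant if and only if $s\le 1$.

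## I. Introduction

Uniqueness sets on graphs are commonly certified by a method of Pesenson [2]–[4]. If every nonzero signal that vanishes on $S$ varies rapidly, then slowly varying signals are determined by their values on $S$. Anis, Gadde and Ortega [5] made the certified bandwidth a design criterion and optimized it with a greedy heuristic. Parada-Mayorga and Ribeiro [1], and Le, Ruiz and Jegelka [6], extended the certificates to graphons so that a set found on a small graph can be reused on a large one. The comparison theorems of [1] control how the quality of a given set changes from one graph to another. They leave open whether a nearly optimal set can be found efficiently on either graph.

The same optimization problem appears in network control, as the maximization of the smallest eigenvalue of a grounded Laplacian [7]. It is NP-hard [8]. The available methods are heuristics [8] or exceed the optimal number of nodes by a factor that depends on the instance [9]. For the related problem of reducing the spectral radius, the guarantees concern a surrogate objective [10] or allow a polylogarithmic excess in the budget [11]. Closest in technique is the work of Kolla, Makarychev, Saberi and Teng [12]. They raise the algebraic connectivity with $O(m)$ new edges and compare the result with the best $m$ edges. Logarithmic and polylogarithmic guarantees are known for a cut version of the problem [13]–[15], but Cheeger's inequality does not preserve approximation ratios. Results on experimental design [16]–[18] treat a different criterion, the amplification of noise in a band fixed in advance.

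To our knowledge, no constant approximation ratio was known for general graphs when the budget must be respected. Our main contribution supplies one.

> **(C1)** On every weighted graph and for every $m$, we compute $m$ nodes whose certified bandwidth is at least $1/200$ of the best possible with $m$ nodes.

Respecting the budget is a central difficulty in **(C1)**. If a graph consists of $m$ weakly joined clusters, the optimum for $m$ samples exceeds the optimum for $m-1$ samples by an unbounded factor. A solution that uses even one extra node therefore cannot simply be trimmed. Each run of our algorithm takes $O(n^3)$ arithmetic operations on $n$ nodes. For the large graphs that motivate [1], we give a faster method.

> **(C2)** With the same budget, we achieve a ratio of $O(\log^3 n)$ in time nearly linear in the size of the graph.

No graphon model or alignment of node labels is needed for **(C2)**. The next contribution concerns the criterion of [1] itself, which is defined through the adjacency matrix.

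> **(C3)** We approximate the optimal removable constant within a factor $2.01$. The same set approximates the gap between its square and the squared spectral radius within a factor $200$.

The certificates in [2] and [5] use the second and higher powers of the Laplacian. For these, no result like **(C1)** is possible unless $\mathrm P=\mathrm{NP}$.

> **(C4)** For every fixed power $s>1$, approximating the best certified bandwidth within $n^{(s-1)/s^2-\varepsilon}$ is NP-hard. For $s\le1$, a constant ratio is achievable.

Section II states the sampling problem, and Section III collects facts about capacities. Section IV presents the algorithm and the theorems, and Section V discusses their scope. The proofs are in the appendices.

## II. Graph Signal Processing

Let $G$ be an undirected graph on $V=\{1,\dots,n\}$ with nonnegative rational weights $w_{ij}$. Write $A=(w_{ij})$ for its adjacency matrix, $\rho=\|A\|_2$ for its spectral radius, and $L$ for its Laplacian. A signal is a vector $f\in\mathbb R^V$. The space $\mathcal{PW}_\omega(G)$ is spanned by the eigenvectors of $L$ with eigenvalue at most $\omega$. We write $X[W]$ for the principal submatrix of $X$ on $W$, and $e_i$ for the coordinate vectors. Budgets satisfy $1\le m<n$.

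### A. Sampling Signals on Graphs

**Definition 1.** For $s>0$, the *cutoff frequency of order $s$* of $S\subsetneq V$ is
$$\Omega_s(S)=\min_{f\ne0,\ f|_S=0}\left(\frac{f^\top L^sf}{\|f\|_2^2}\right)^{1/s}.$$

If $\omega<\Omega_s(S)$, no nonzero signal in $\mathcal{PW}_\omega(G)$ vanishes on $S$, so $S$ is a uniqueness set for that space. The cutoff frequency also measures the recovery of signals that are only smooth. Over the class $f^\top L^sf\le1$, the smallest worst-case error of any reconstruction from $f|_S$ is $\Omega_s(S)^{-s/2}$. Indeed, signals $\pm f$ that vanish on $S$ cannot be distinguished, and interpolation with minimum energy attains the resulting bound.

**Definition 2 ([1]).** The *removable constant* of $S^c$ is
$$\Lambda_{S^c}=\max_{f\neq 0,\ f|_S=0}\frac{\|Af\|_2}{\|f\|_2}.$$

Here smaller is better. The samples on $S$ determine every combination of eigenvectors of $A$ whose eigenvalues exceed $\Lambda_{S^c}$ in modulus.

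**Remark 1.** The greedy rule of [5] repeatedly samples a node where a minimizer in Definition 1 has largest modulus. At $s=1$ it can lose a factor of order $n$. Join the centers of two stars, each with $N\ge3$ leaves, and let $m=2$. The two centers give $\Omega_1=1$. After any first sample, $0<\Omega_1<1$, and a minimizer at an unsampled leaf equals its value at the adjacent center divided by $1-\Omega_1$. The second sample is therefore a leaf, and some center remains unsampled. The indicator of the unsampled part of its star gives $\Omega_1\le3/(N-1)$.

## III. Energies and Capacities

We treat several shift operators at once. Fix numbers $\kappa_i\ge0$ and masses $\mu_i>0$, and put $D=\operatorname{diag}(\mu)$. Define
$$\mathcal E(f)=f^\top Mf=\sum_{i<j}w_{ij}(f_i-f_j)^2+\sum_i\kappa_if_i^2,\qquad \|f\|_\mu^2=f^\top Df.\tag{1}$$
Set
$$\lambda(S)=\min_{f\ne0,\ f|_S=0}\frac{\mathcal E(f)}{\|f\|_\mu^2},\qquad \lambda^*_m=\max_{|S|\le m}\lambda(S),$$
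with $\lambda(V)=\infty$. For $\kappa=0$ and $\mu=1$ we have $\lambda=\Omega_1$. Taking the degrees as masses gives the normalized Laplacian.

For $a\ge0$, let $M_a=M+aD$ and $\mathcal E_a(f)=f^\top M_af$.

**Definition 3.** Let $a>0$. The *potential* $h^a_S$ equals $1$ on $S$ and satisfies $M_ah_S^a=0$ outside $S$. We abbreviate $h^a_{\{i\}}$ to $h_i^a$. The *capacity* of a node is $c_a(i)=1/(M_a^{-1})_{ii}$.

We use four classical facts from potential theory (see [19] for background).

**(P1)** If $a>0$ and $M_ag\le0$ outside $S$, then a positive maximum of $g$ can occur only in $S$. This holds because $(M_ag)_i>0$ at a positive maximum. Consequently $0\le h_S^a\le1$, with $h_S^a<1$ outside $S$. Moreover, $M_ah_S^a\ge0$ everywhere, and $h_S^a$ increases with $S$.

**(P2)** We have $M_ah_i^a=c_a(i)e_i$. Hence
$$c_a(i)=\mathcal E_a(h_i^a)=\min_{f_i=1}\mathcal E_a(f),\qquad \frac{h_i^a(j)}{c_a(i)}=\frac{h_j^a(i)}{c_a(j)}.$$
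Restricting the minimum to signals supported in $W\ni i$ gives $(M_a[W]^{-1})_{ii}\le1/c_a(i)$.

**(P3)** Replacing $f$ by $|f|$ or $f_+$ does not increase $\mathcal E_a$. For $p\ge0$,
$$\mathcal E_a\big((f-p)_+\big)\le (f-p)_+^\top M_af .$$
For a pointwise maximum, $\mathcal E_a(\max_k g_k)\le\sum_k\mathcal E_a(g_k)$. All these inequalities hold term by term in (1).

**(P4)** For a pointwise product, expanding each edge term gives
$$\mathcal E_a(ug)=\sum_{i<j}w_{ij}u_iu_j(g_i-g_j)^2+\sum_iu_ig_i^2(M_au)_i .$$

## IV. Sampling of Signals: From Capacities to Near-Optimal Sets

The following is our main result.

**Theorem 1.** *Consider any energy (1) with rational data.*

*(i) Given $t>0$, Algorithm 1 uses $O(n^3)$ arithmetic operations and returns a set $S$ with*
$$\lambda(S)>t/192\qquad\text{and}\qquad |S|\le\min\{|S^*|:\lambda(S^*)\ge t\}.$$

*(ii) Given $m$, a set with $|S|\le m$ and $\lambda(S)\ge\lambda_m^*/196$ can be found in deterministic polynomial time. The number of runs of Algorithm 1 is logarithmic in the input length.*

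*Proof.* Appendix D.

Some constant loss is unavoidable. In a cubic graph, $\Omega_1(S)=3$ when $S$ is a vertex cover, and $\Omega_1(S)\le2$ otherwise. A ratio below $3/2$ is thus NP-hard (compare [8]).

### A. Approximation of Optimal Sampling Sets

Fix $t>0$ and a set $S^*$ with $\lambda(S^*)\ge t$. The set $S^*$ is used only in the analysis. Let $\sigma=t/2$, $0<\tau\le\sigma$ and $0<\epsilon<1$. Call node $i$ *recurrent* if
$$c_\sigma(i)>\frac{3}{2\epsilon}\,c_\tau(i),$$
and define its *ball* by $B_i=\{j:h_i^\tau(j)>1-\epsilon\}$.

Recurrent nodes identify regions in which $S^*$ must spend a sample. This lets us charge our samples to those of $S^*$ one for one.

**Lemma 1.** *The ball of every recurrent node meets $S^*$. If $i\ne j$ and $B_i\cap B_j\neq\emptyset$, then $\max\{h_i^\tau(j),h_j^\tau(i)\}>1-2\epsilon$.*

*Proof.* Appendix A.

The other nodes keep a fixed share of their capacity when the frequency drops from $\sigma$ to $\tau$. The next lemma replaces the samples of $S^*$ by finite penalties proportional to capacity. It also discards those that are already served by a set $S_1$.

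**Lemma 2.** *Let $S_1\subseteq V$ and $U=\{j\in S^*:h^\tau_{S_1}(j)<3/5\}$. Every signal $f$ that vanishes on $S_1$ satisfies*
$$t\|f\|_\mu^2\le\Big(17+\frac{7t}{6\tau}\Big)\mathcal E(f)+\frac{10}{3}\sum_{j\in U}c_\sigma(j)f_j^2.\tag{2}$$

*Proof.* Appendix B.

The algorithm first packs balls. It then finds the cheapest penalties for an inequality of the form (2) and converts them into samples. Lowering the target frequency pays for the conversion, so the budget does not grow.

---

**Algorithm 1.** *Input:* an energy (1) and $t>0$. Set $\sigma=t/2$, $\tau=t/60$ and $\epsilon=1/5$.

1. **Packing.** Scan the recurrent nodes in nonincreasing order of $c_\tau$. Keep a node if its ball is disjoint from the balls of all nodes kept so far. Call the result $S_1$, and let $W=V\setminus S_1$.

2. **Elimination.** Let $K=(87M-tD)[W]$ and $\psi_i=c_\tau(i)^{-1/2}$. Start with $C=W$ and $\widetilde K=K$.
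   - While some $i\in C$ has $(\widetilde K\psi_C)_i>0$, remove $i$ from $C$ and replace $\widetilde K$ by its Schur complement with pivot $i$.
   - At the end, set $v_i=-(\widetilde K\psi_C)_i/\psi_i$ on $C$, and $v_i=0$ on $W\setminus C$.

3. **Rounding.** Let $K'=112\,(M-\tfrac t{192}D)[W]$ and $S_2=\emptyset$. Process each $i$ with $v_i>0$ in turn. Let $R$ be the inverse of the current matrix $(K'+\operatorname{diag}v)[W\setminus S_2]$.
   - If $\sum_{j\in W\setminus S_2}v_jR_{ij}^2\ge R_{ii}$, add $i$ to $S_2$.
   - In either case, then set $v_i=0$.

*Output:* $S=S_1\cup S_2$.

---

The last two steps have the following guarantees.

**Lemma 3.** *Let $K$ be any symmetric matrix with nonpositive off-diagonal entries, and let $\psi>0$. The rule in Step 2 minimizes $\sum_iv_i\psi_i^2$ subject to $v\ge0$ and $K+\operatorname{diag}v\succeq0$.*

**Lemma 4.** *Let $K'$ be any symmetric matrix indexed by $W$. Let $v\ge0$ and suppose that $H=K'+\operatorname{diag}v\succ0$. The rule in Step 3 returns $S_2$ with*
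$$K'[W\setminus S_2]\succ0,\qquad |S_2|\le\sum_iv_i(H^{-1})_{ii}.$$

*Proof.* Both lemmas are proved in Appendix C.

**Remark 2.** Step 1 adapts the packing argument for center problems [20], [21]. Step 2 is Chandrasekaran's method for linear complementarity [22]. Step 3 is a deterministic, one-sided form of barrier sampling [23], [24], and rounding a relaxation in this spirit goes back to [12]. The new ingredients are the separation of nodes by their capacities at two frequencies and inequality (2), which together preserve the budget.

### B. Large Graphs

The three steps can be replaced by a polylogarithmic number of sparse linear systems.

**Theorem 2.** *Suppose that all nonzero $w_{ij}$, $\kappa_i$ and $\mu_i$ lie between $n^{-O(1)}$ and $n^{O(1)}$. There is a randomized algorithm with running time $(n+|E(G)|)\log^{O(1)}n$ that, with high probability, returns $S$ with*
$$|S|\le m,\qquad \lambda(S)\ge \lambda_m^*/O(\log^3n).$$

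*Proof.* Appendix E.

### C. Removable Constants and Other Shift Operators

After a diagonal rescaling, every positive definite matrix with nonpositive off-diagonal entries has the form (1). This extends Theorem 1 to other criteria.

**Theorem 3.** *Each of the following can be achieved in deterministic polynomial time by a set with $|S|\le m$. All optima are taken over sets $T$ with $|T|\le m$.*

*(i) With $\Lambda_*=\min_T\Lambda_{T^c}$,*
$$\Lambda_{S^c}\le2.01\,\Lambda_*\qquad\text{and}\qquad\rho^2-\Lambda_{S^c}^2\ge\frac{\rho^2-\Lambda_*^2}{200}.$$

*(ii) $\rho-\|A[S^c]\|_2\ge\frac1{200}\max_T\big(\rho-\|A[T^c]\|_2\big)$.*

*(iii) For fixed rational $0<s\le1$, $\ \Omega_s(S)\ge200^{-1/s}\max_T\Omega_s(T)$.*

*Proof.* Appendix F.

The first bound in (i) is informative when $\Lambda_*$ is well below $\rho$. The second is informative when $\Lambda_*$ is close to $\rho$. Passing to the induced graphon divides both $\rho$ and the removable constants by $n$ [1], so (i) also holds there among sets induced by nodes.

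### D. Cutoff Frequencies of Higher Order

The restriction $s\le1$ in Theorem 3 cannot be relaxed.

**Theorem 4.** *Fix a rational $s>1$ and $0<\varepsilon<(s-1)/s^2$. It is NP-hard to approximate $\max_{|S|\le m}\Omega_s(S)$ within a factor $n^{(s-1)/s^2-\varepsilon}$. This holds for connected graphs whose weights have polynomially bounded numerators and denominators.*

*Proof.* Appendix G.

For $s=2$ the factor is $n^{1/4-\varepsilon}$. Adding loops makes the graph regular without changing $L$, so the theorem also covers the normalized Laplacian when loops are allowed.

## V. Conclusions and Discussion

Sampling sets with a nearly optimal first-order cutoff frequency, or a nearly optimal removable constant, can be computed on every graph without oversampling. Theorem 1 is equally a constant-factor approximation for the grounded Laplacian problem, and Theorem 3(ii) is one for the eigenvalue drop sought in node immunization. Theorems 3 and 4 show that order one is the exact limit of constant-factor approximation, unless $\mathrm P=\mathrm{NP}$.

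These are worst-case guarantees on certified bandwidth and noiseless recovery. They do not bound the amplification of measurement noise, and we report no simulations. The constants have not been optimized. Assuming $\mathrm P\ne\mathrm{NP}$, the best ratio at order one lies between $3/2$ and $196$. We do not know whether a constant ratio can be reached in nearly linear time.

## Appendix A: Proof of Lemma 1

Suppose that $B_i$ misses $S^*$. Then $g=(h_i^\tau-1+\epsilon)_+/\epsilon$ vanishes on $S^*$ and has $g_i=1$. By (P3) and (P2),
$$\mathcal E(g)\le\epsilon^{-1}g^\top M_\tau h_i^\tau=c_\tau(i)/\epsilon.$$
Since $t\|g\|_\mu^2\le\mathcal E(g)$, we obtain
$$c_\sigma(i)\le\mathcal E_\sigma(g)\le\tfrac32\mathcal E(g)\le\tfrac3{2\epsilon}c_\tau(i).$$
Thus $i$ is not recurrent.

For the second claim, take $x\in B_i\cap B_j$. Applying (P1) to $h_i^\tau+h_j^\tau$ and the set $\{i,j\}$ gives
$$2-2\epsilon<h_i^\tau(x)+h_j^\tau(x)\le1+\max\{h_i^\tau(j),h_j^\tau(i)\}.\qquad\blacksquare$$

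## Appendix B: Proof of Lemma 2

By (P3) we may assume $f\ge0$. Write $h=h_{S_1}^\tau$.

We first bound the energy of $hf$. Apply (P4) with $u=h$, $g=f$ and $a=\tau$. The last sum vanishes, because $f=0$ on $S_1$ and $M_\tau h=0$ elsewhere. Hence
$$\mathcal E_\tau(hf)\le\mathcal E(f).\tag{3}$$

Next let $u=1-h$. Outside $S_1$ we have $u_i>0$ and $(Mu)_i=\kappa_i+\tau\mu_ih_i$. Apply (P4) with $a=0$, taking $g=f/u$ outside $S_1$ and $g=0$ on $S_1$. Since $h(1-h)\le1/4$,
$$\mathcal E(f)\ge\tau\sum_{i\notin S_1}\mu_i\frac{h_i}{1-h_i}f_i^2\ge4\tau\|hf\|_\mu^2.\tag{4}$$
Together, (3) and (4) give
$$\mathcal E_\sigma(hf)\le\Big(1+\frac{\sigma-\tau}{4\tau}\Big)\mathcal E(f)=\Big(\frac34+\frac t{8\tau}\Big)\mathcal E(f).$$

Let $b$ be the pointwise maximum of $\frac53hf$ and the signals $f_jh_j^\sigma$ for $j\in U$. By (P2) and (P3),
$$\mathcal E_\sigma(b)\le\frac{25}9\Big(\frac34+\frac t{8\tau}\Big)\mathcal E(f)+\sum_{j\in U}c_\sigma(j)f_j^2.\tag{5}$$

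The definition of $U$ ensures that $b\ge f$ on $S^*$. Thus $F=(f-b)_+$ vanishes on $S^*$, and
$$t\|F\|_\mu^2\le\mathcal E(F)\le\mathcal E(f-b).$$
Since $0\le f\le F+b$, the triangle and Cauchy–Schwarz inequalities yield
$$\sqrt t\,\|f\|_\mu\le\sqrt{\mathcal E(f)}+\sqrt{\mathcal E(b)}+\sqrt t\,\|b\|_\mu\le\sqrt{\mathcal E(f)}+\sqrt{3\mathcal E_\sigma(b)}.$$
Using $(x+y)^2\le10x^2+\frac{10}9y^2$, we get
$$t\|f\|_\mu^2\le10\,\mathcal E(f)+\tfrac{10}3\mathcal E_\sigma(b).$$
Now insert (5). The inequalities $10+\frac{125}{18}\le17$ and $\frac{125}{108}\le\frac76$ give (2). $\blacksquare$

## Appendix C: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Suppose that the off-diagonal entries of $\widetilde K$ are nonpositive. Then $(\widetilde K\psi_C)_i>0$ forces $\widetilde K_{ii}>0$, and the Schur complement again has nonpositive off-diagonal entries. By induction, all pivots are positive.

At termination $v\ge0$ and $(\widetilde K+\operatorname{diag}v_C)\psi_C=0$. Therefore, for $x\in\mathbb R^C$,
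$$x^\top(\widetilde K+\operatorname{diag}v_C)x=\sum_{i<j}(-\widetilde K_{ij})\psi_i\psi_j\Big(\frac{x_i}{\psi_i}-\frac{x_j}{\psi_j}\Big)^2\ge0.$$
Since the pivots were positive, $K+\operatorname{diag}v\succeq0$.

To prove optimality, put $\phi=\psi$ on the final set $C$. Define the other entries in reverse order of elimination by
$$\phi_i=-\widetilde K_{ii}^{-1}\sum_{j\ne i}\widetilde K_{ij}\phi_j,$$
where $\widetilde K$ is the matrix just before $i$ was eliminated. The pivot rule gives $0\le\phi_i\le\psi_i$ by induction. Back substitution preserves the quadratic form, so $\phi^\top K\phi=-\sum_iv_i\psi_i^2$. Every feasible $v'$ therefore satisfies
$$\sum_iv_i\psi_i^2=-\phi^\top K\phi\le\sum_iv_i'\phi_i^2\le\sum_iv_i'\psi_i^2.\qquad\blacksquare$$

*Proof of Lemma 4.* We show that the current matrix stays positive definite and that
$$\Phi=|S_2|+\sum_{j\in W\setminus S_2}v_jR_{jj}$$
never increases. When $i$ is processed, put
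$$p=v_iR_{ii},\qquad \Gamma=\sum_{j\ne i}v_jR_{ij}^2/R_{ii}.$$

If $p+\Gamma\ge1$, row and column $i$ are deleted. This preserves definiteness and replaces $R_{jj}$ by $R_{jj}-R_{ij}^2/R_{ii}$. The change in $\Phi$ is $1-p-\Gamma\le0$.

If $p+\Gamma<1$, then $p<1$, so subtracting $v_ie_ie_i^\top$ preserves definiteness. By the Sherman–Morrison formula, $R_{jj}$ increases by $v_iR_{ij}^2/(1-p)$. The change in $\Phi$ is $-p+p\Gamma/(1-p)\le0$.

At the end $v=0$ and $\Phi=|S_2|$. $\blacksquare$

## Appendix D: Proof of Theorem 1

*Bandwidth.* Let $v$ be the output of Step 2. The constants satisfy $K'=K+25M_\tau[W]$. By Lemma 3,
$$K'+\operatorname{diag}v\succeq25M_\tau[W]\succ0.$$
Lemma 4 gives $K'[S^c]\succ0$, which means $\lambda(S)>t/192$. Together with (P2), it also gives
$$|S_2|\le\frac1{25}\sum_i\frac{v_i}{c_\tau(i)}.\tag{6}$$

*Size.* Fix any $S^*$ with $\lambda(S^*)\ge t$, and let $U$ be as in Lemma 2. The balls of the nodes in $S_1$ are disjoint. By Lemma 1 each contains a node of $S^*$, and $h^\tau_{S_1}>4/5$ at that node. Hence
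$$|U|\le|S^*|-|S_1|.\tag{7}$$

No node of $U$ is recurrent. To see this, let $j\notin S_1$ be recurrent. Its ball meets the ball of some $i\in S_1$ with $c_\tau(i)\ge c_\tau(j)$. By (P2), $h_i^\tau(j)\ge h_j^\tau(i)$. Lemma 1 then gives $h^\tau_{S_1}(j)\ge h_i^\tau(j)>3/5$, so $j\notin U$.

Thus $c_\sigma\le\frac{15}2c_\tau$ on $U$. For $f$ supported in $W$, inequality (2) implies
$$t\|f\|_\mu^2\le87\,\mathcal E(f)+25\sum_{j\in U}c_\tau(j)f_j^2.$$
The vector $v'=25c_\tau\mathbf 1_U$ is therefore feasible in Lemma 3, and $\sum_iv_i/c_\tau(i)\le25|U|$. Now (6) and (7) give $|S|\le|S^*|$.

*Running time.* Step 1 needs two matrix inversions and $O(n^2)$ further operations. Steps 2 and 3 need one inversion and $O(n)$ rank-one updates. In exact rational arithmetic, choose rational $\psi_i$ with
$$1\le c_\tau(i)\psi_i^2\le1+1/(2n).$$
The argument above then gives $|S_2|\le|U|+1/2$, which suffices because both counts are integers. All intermediate matrices are Schur complements or inverses of matrices of polynomial bit length.

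*Part (ii).* If $\lambda_m^*=0$, any set will do. Otherwise $\lambda_m^*$ is a nonzero eigenvalue of a rational matrix, so $|\log\lambda_m^*|$ is polynomially bounded in the input length. By (i), an output with more than $m$ nodes proves that $t>\lambda_m^*$. Bisection on $\log t$ therefore finds a run with $|S|\le m$ and $t\ge\lambda^*_m/1.02$. Finally, $1.02\cdot192<196$. $\blacksquare$

## Appendix E: Proof of Theorem 2

We use three published results.

- **(T1)** A positive definite, diagonally dominant system $Hx=b$ with $N$ nonzero entries can be solved to relative error $\eta$ in the $H$-norm in expected time $N\log^{O(1)}N\cdot\log(1/\eta)$ [25].
- **(T2)** In a graph with $N$ edges and polynomially bounded weight ratios, the effective resistances of all edges can be estimated within $1\pm\eta$, with high probability, in time $N\eta^{-2}\log^{O(1)}N$ [26].
- **(T3)** If independent $n\times n$ matrices satisfy $0\preceq X_k\preceq rI$ and $\sum_k\mathbb EX_k=I$, then $\sum_kX_k\succeq I/2$ with probability at least $1-ne^{-1/(8r)}$ [27].

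The systems below have polynomially bounded condition numbers. Thus (T1) gives any prescribed inverse polynomial accuracy in each entry. Our thresholds leave room for these errors.

Let $\ell=\lceil\log_2n\rceil$, $\epsilon=1/(20\ell)$ and $\tau=t/(C_0\ell^3)$, where $C_0$ is a large constant. Write $c_i=c_\tau(i)$. Assume for now that $\lambda(S^*)\ge t$ and $|S^*|\le m$.

*Packing.* Join each node $i$ to a new ground node by an edge of weight $\kappa_i+a\mu_i$. The effective resistance of that edge is $1/c_a(i)$. So (T2) gives estimates $\tilde c_\sigma(i)$ and $\tilde c_i$ within a factor $1\pm\epsilon/4$.

Declare $i$ *active* if $\tilde c_\sigma(i)>2\tilde c_i/\epsilon$. Active nodes are recurrent, and all other nodes satisfy $c_\sigma(i)\le3c_i/\epsilon$. Number the active nodes $0,1,\dots$ in nonincreasing order of $\tilde c_i$.

We thin them by the ruling-set method of [28]. For each of the $\ell$ binary digits in turn, let $Z$ consist of the currently active nodes whose digit is $0$. Compute $h_Z^\tau$ within $\pm\epsilon$. Deactivate each node whose digit is $1$ and whose computed value exceeds $1-4\epsilon$. Let $S_1$ be the set of survivors.

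Consider survivors numbered $i<j$. Some digit is $0$ for $i$ and $1$ for $j$, so $h_i^\tau(j)\le1-3\epsilon$. By (P2) and the ordering, $h_j^\tau(i)\le1-2\epsilon$. Their balls are therefore disjoint by Lemma 1.

By (P1), $h^\tau_{S_1}\ge(\min_Zh^\tau_{S_1})\,h_Z^\tau$ for every nonempty $Z$. Backward induction over the rounds shows that
$$h^\tau_{S_1}\ge(1-5\epsilon)^\ell\ge3/4$$
at every initially active node.

As in Appendix D, it follows that $|U|\le m':=m-|S_1|$, and that $c_\sigma(j)\le3c_j/\epsilon$ on $U$. Put $W=V\setminus S_1$. For $f$ supported in $W$, Lemma 2 gives
$$\tau\|f\|_\mu^2\le2\mathcal E(f)+\delta m'\max_jc_jf_j^2,\qquad \delta=\frac{10\tau}{\epsilon t}=\frac{200}{C_0\ell^2}.\tag{8}$$
If $m'=0$, return $S_1$. Otherwise, restrict all matrices and signals to $W$.

*Penalties for one signal.* Let $\beta=\tau/4$ and
$$T_v=\beta(M_\beta+\operatorname{diag}v)^{-1}D.$$
This operator is self-adjoint for the $\mu$ inner product. Its entries are nonnegative and do not increase when $v$ increases.

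Given $g\ge0$ with $\|g\|_\mu=1$, the signal $\phi=T_vg$ satisfies
$$\mathcal E(\phi)+\sum_iv_i\phi_i^2=\beta\langle g-\phi,\phi\rangle_\mu\le\beta/4.\tag{9}$$

Set $\theta=\tau/(16\delta m')$. Start with $v_i=\delta\tilde c_i/n$ and all nodes *open*. In each pass, compute $\phi$ and permanently close the nodes whose computed value of $\tilde c_i\phi_i^2$ is at most $\theta/2$. Then double $v_i$ at the nodes that remain open.

Closed nodes satisfy $c_i\phi_i^2\le\theta$ from then on. A node being doubled satisfies $c_i\phi_i^2\ge\theta/4$, and hence $v_i\le4\delta m'c_i$ by (9). All nodes therefore close within $O(\ell)$ passes. At that point (8) and (9) give
$$\|T_vg\|_\mu^2\le\tfrac18+\tfrac1{16}<\tfrac14.$$

To bound the cost, consider $J=\beta\langle g,T_vg\rangle_\mu\in[0,\beta]$. A pass adds a diagonal matrix $\Delta$ to $H=M_\beta+\operatorname{diag}v$, with $0\preceq\Delta\preceq H$. Since
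$$H^{-1}-(H+\Delta)^{-1}\succeq\tfrac12H^{-1}\Delta H^{-1},$$
the pass lowers $J$ by at least $\frac12\sum_i\Delta_{ii}\phi_i^2\ge\frac\theta8\sum_i\Delta_{ii}/c_i$. Thus the final penalties satisfy
$$\sum_iv_i/c_i\le2\delta+8\beta/\theta\le34\delta m'.\tag{10}$$

*Penalties for all signals.* Start with $g_0=\mathbf 1$. Apply the preceding procedure to the normalization of $g_{k-1}$, obtaining $v^{(k)}$. Take $g_k$ to be an entrywise upper estimate of $T_{v^{(k)}}g_{k-1}$ such that
$$\|g_k\|_\mu\le\tfrac12\|g_{k-1}\|_\mu.\tag{11}$$

After $q$ rounds, set $v=\sum_kv^{(k)}$. Monotonicity gives $T_v^q\mathbf 1\le g_q$. Let $\gamma$ be the top eigenvalue of $T_v$, with eigenvector $\xi\ge0$ normalized by $\|\xi\|_\mu=1$. Then
$$\gamma^q\sqrt{\min_i\mu_i}\le\gamma^q\langle\xi,\mathbf 1\rangle_\mu\le2^{-q}\|\mathbf 1\|_\mu.$$
A suitable $q=O(\ell)$ gives $\gamma\le2/3$. Equivalently,
$$H_0:=M+\operatorname{diag}v\succeq\tfrac\tau8D.$$

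*Rounding.* We have $9H_0\succeq M_\tau$, so $(H_0^{-1})_{ii}\le9/c_i$. Put $i$ in $S_2$ independently with probability
$$p_i=\min\{1,C_1\ell v_i/\tilde c_i\},$$
where $C_1$ is a large constant. Conjugate by $H_0^{-1/2}$ and apply (T3), splitting deterministic summands into small equal pieces. With high probability,
$$M+\sum_{i\in S_2}\frac{v_i}{p_i}e_ie_i^\top\succeq\tfrac12H_0.$$
Testing on signals that vanish on $S_2$ gives $\lambda(S_1\cup S_2)\ge\tau/16$.

By (10), $\mathbb E|S_2|=O(\ell^2\delta m')$, which is at most $m'/2$ when $C_0$ is large. Among $O(\ell)$ independent draws, with high probability, all satisfy the spectral bound and at least one has $|S_2|\le m'$.

*Choice of $t$.* The optimum is zero or lies between $n^{-O(1)}$ and $n^{O(1)}$. Try the $O(\ell)$ powers of two covering this range. Abandon any run that exceeds the budget or fails (11).

For each remaining set $S$, estimate $\lambda(S)$ within a constant factor. The value is zero exactly when some component has no sample and no positive $\kappa_i$. Otherwise, use $O(\ell)$ steps of inverse iteration from $\mathbf 1$, whose overlap with the lowest eigenvector is bounded below as above. Return the set with the largest estimate. One run has $\lambda_m^*/2<t\le\lambda_m^*$, which proves the theorem. $\blacksquare$

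## Appendix F: Proof of Theorem 3

*Reduction to an energy.* Let $X$ be one of $\rho^2I-A^2$, $\rho I-A$, or $L^s$ with $0<s\le1$. Each is positive semidefinite with nonpositive off-diagonal entries. For $s<1$ this follows from
$$L^s=\frac{\sin\pi s}{\pi}\int_0^\infty\big(I-a(L+aI)^{-1}\big)a^{s-1}\,da.$$

Let $x_*=\max_{|T|\le m}\lambda_{\min}(X[T^c])$. This number is either zero or at least $2^{-\mathrm{poly}}$ in the input length. For the first two matrices, use root separation for products of characteristic polynomials. For the third, use $\ker L^s=\ker L$ and $L^s\succeq\|L\|_2^{s-1}L$ when $L\neq0$. The case $x_*=0$ is trivial.

Compute a rational positive definite $\widetilde X$ with nonpositive off-diagonal entries and $\|\widetilde X-X\|_2\le\eta\le10^{-5}x_*$. The vector $u=\widetilde X^{-1}\mathbf 1$ is positive. The matrix $\operatorname{diag}(u)\widetilde X\operatorname{diag}(u)$ has the form (1), since its row sums are $u_i>0$. With masses $\mu_i=u_i^2$, we have $\lambda(S)=\lambda_{\min}(\widetilde X[S^c])$. Theorem 1 gives
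$$\lambda_{\min}(X[S^c])\ge\frac{x_*-\eta}{196}-\eta\ge\frac{x_*}{200}.$$
This proves (ii), (iii) and the second bound in (i).

*The first bound in (i).* This is a column selection estimate in the spirit of [29]. If $\Lambda_*=0$, sample the nodes whose columns are nonzero. Otherwise, search over $t$ until $\Lambda_*^2\le t\le1.01\Lambda_*^2$ is among the values tried.

Let $a_i$ be the columns of $A$. Semidefinite programming finds $y\in[0,1]^n$ with
$$\sum_iy_ia_ia_i^\top\preceq tI,\qquad \sum_iy_i>n-m-1,\qquad y_i=0\ \text{ if }\ \|a_i\|_2^2>t.$$
These constraints are feasible: take the indicator of the complement of an optimal set.

On $W=\{i:y_i>0\}$, define
$$z_i=\min\{1,2y_i\},\qquad v_i=4t(1/z_i-1),\qquad K'=(4tI-A^2)[W].$$
Since $\sum_iz_ia_ia_i^\top/(4t)\preceq I/2$, the matrix $H=K'+\operatorname{diag}v$ is positive definite. Woodbury's formula gives
$$v_i(H^{-1})_{ii}\le(1-z_i)(1+z_i/2)\le1-y_i.$$
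Apply Lemma 4 and put $S=W^c\cup S_2$. Then $|S|\le\sum_i(1-y_i)<m+1$ and $\Lambda_{S^c}^2<4t\le(2.01\Lambda_*)^2$.

Of the two sets constructed for (i), the one with the smaller removable constant satisfies both bounds. $\blacksquare$

## Appendix G: Proof of Theorem 4

*A dual estimate.* For a connected graph, let $\lambda_2$ be the smallest positive eigenvalue of $L$, and let $L^{-s}$ be the pseudoinverse of $L^s$. For $\emptyset\ne S\subsetneq V$, define
$$d(S)=\min\{z^\top L^{-s}z:\ \operatorname{supp}z\subseteq S,\ \mathbf 1^\top z=1\}.$$
Then
$$n\,d(S)\le\Omega_s(S)^{-s}\le n\,d(S)+\lambda_2^{-s}.\tag{12}$$

To prove this, let $z$ be a minimizer, so that $L^{-s}z=d(S)$ on $S$. The signal $f=\mathbf 1-L^{-s}z/d(S)$ vanishes on $S$. It has $\|f\|_2^2\ge n$ and $f^\top L^sf=1/d(S)$, which gives the lower bound.

For the upper bound, write a signal vanishing on $S$ as $f=a\mathbf 1+g$ with $g\perp\mathbf 1$. Then $a=-z^\top g$, so $a^2\le d(S)f^\top L^sf$. Also $\|g\|_2^2\le\lambda_2^{-s}f^\top L^sf$. This proves (12).

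*Construction.* As in Natarajan's hardness proof for sparse approximation [30], we reduce from Exact Cover by 3-Sets, which is NP-complete [31]. The input consists of $r$ triples in $\{1,\dots,3k\}$. The question is whether $k$ of them cover all elements.

Set $m=k+1$. Choose an integer $Q$ with
$$Q\ge100(r+2),\qquad Q\ge2m,\qquad Q^{s-1}\ge144(3k+1).$$
Create disjoint groups $C_1,\dots,C_{3k}$ of $Q$ nodes each, and a group $C_0$ of $\lceil Q^s\rceil$ nodes. Their union $B$ is the *base*. Join every pair of base nodes with weight $1/|B|$. Let $u_a$ be the uniform probability vector on $C_a$.

Add *probes* $0,1,\dots,r$ with probability vectors
$$\pi_0=\frac1{3k+1}\sum_{a=0}^{3k}u_a,\qquad \pi_j=\frac13\sum_{a\in\text{triple }j}u_a\quad(j\ge1).$$
Join probe $j$ to each $x\in B$ with weight $Q\pi_j(x)\le1$.

Below, $p$ denotes a polynomial in $k+r$ that depends only on $s$ and may change from line to line. In particular, $Q^s\le n\le pQ^s$.

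*Spectrum.* Subtract from $f$ its mean on $B$ to obtain $g$. Jensen's inequality gives
$$f^\top Lf\ge\|g_B\|_2^2+Q\sum_{j=0}^r(g_j-\pi_j^\top g_B)^2.$$
Since $\|\pi_j\|_2^2\le1/Q$, it follows that $\|g\|_2^2\le2f^\top Lf$. Thus $\lambda_2\ge1/2$.

We also have $L[B]\preceq(r+2)I$, while the probe block equals $QI$. By interlacing, the spectrum lies in
$$\{0\}\cup[1/2,r+2]\cup[Q,\infty).$$
Let $P$ be the spectral projection for the middle interval.

If $z'$ is supported on probes and $y'=\sum_jz'_j\pi_j$, then $(I-L/Q)z'=y'$. Consequently
$$\|Pz'-Py'\|_2\le\tfrac1{10}\|y'\|_2.\tag{13}$$

*If a cover exists.* Sample probe $0$ and the $k$ probes of the cover. Give probe $0$ coefficient $3k+1$, and give the others coefficient $-3$. This vector $z$ has sum $1$, and $\sum_jz_j\pi_j=u_0$. By (13),
$$d(S)\le2^s(1.1)^2Q^{-s}+Q^{-s}\|z\|_2^2\le pQ^{-s}.$$
Hence $\Omega_s(S)^{-s}\le p$ by (12).

*If no cover exists.* Let $z$ have sum $1$ and support in a set $S$ with $|S|\le m$. Write
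$$y'=\sum_{j=0}^rz_j\pi_j=\sum_{a=0}^{3k}b_au_a,\qquad y=z_B+y'.$$
The vector $y$ has sum $1$ and agrees with $y'$ outside $S$. Since $S$ occupies at most half of each group, $\|y'\|_2\le\sqrt2\|y\|_2$.

Let $Y=C_1\cup\dots\cup C_{3k}\cup(S\cap C_0)$. We claim that
$$|b_0|\le2\sum_{x\in Y}|y_x|.$$
If $b_0\ne0$, probe $0$ is sampled, so at most $k$ other probes are. Their triples miss some element $a\ge1$. For this element $b_a=b_0$, and summing $|y_x|$ over $C_a\setminus S$ proves the claim. Therefore
$$1\le|b_0|+\sum_{x\in Y}|y_x|\le3\sqrt{(3k+1)Q}\,\|y\|_2.\tag{14}$$

The constant component of $y$ has norm $n^{-1/2}$. By (14) and the choice of $Q$, this is at most $\|y\|_2/4$. The component of $y$ at eigenvalues at least $Q$ has norm at most $\|y\|_2/10$, because $y^\top Ly\le(r+2)\|y\|_2^2$. With (13), these bounds give
$$\|Pz\|_2\ge\Big(1-\frac14-\frac1{10}-\frac{\sqrt2}{10}\Big)\|y\|_2\ge\frac12\|y\|_2.$$
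Thus $z^\top L^{-s}z\ge(r+2)^{-s}\|Pz\|_2^2\ge1/(pQ)$. By (12), every set of at most $m$ nodes has $\Omega_s(S)^{-s}\ge Q^{s-1}/p$.

The optima in the two cases differ by a factor of at least $Q^{(s-1)/s}/p$. Taking $Q$ to be a sufficiently high fixed power of $k+r+2$ makes this factor exceed $n^{(s-1)/s^2-\varepsilon}$, while the graph keeps polynomial size. $\blacksquare$

## References

[1] A. Parada-Mayorga and A. Ribeiro, "Sampling and uniqueness sets in graphon signal processing," arXiv:2401.06279, 2024.

[2] I. Pesenson, "Sampling in Paley–Wiener spaces on combinatorial graphs," *Trans. Amer. Math. Soc.*, vol. 360, 2008.

[3] I. Z. Pesenson and M. Z. Pesenson, "Sampling, filtering and sparse approximations on combinatorial graphs," *J. Fourier Anal. Appl.*, vol. 16, 2010.

[4] H. Führ and I. Z. Pesenson, "Poincaré and Plancherel–Polya inequalities in harmonic analysis on weighted combinatorial graphs," *SIAM J. Discrete Math.*, vol. 27, 2013.

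[5] A. Anis, A. Gadde, and A. Ortega, "Efficient sampling set selection for bandlimited graph signals using graph spectral proxies," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[6] T. Le, L. Ruiz, and S. Jegelka, "A Poincaré inequality and consistency results for signal sampling on large graphs," *ICLR*, 2024.

[7] M. Pirani and S. Sundaram, "On the smallest eigenvalue of grounded Laplacian matrices," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[8] R. Wang, X. Zhou, W. Li, and Z. Zhang, "Maximizing the smallest eigenvalue of grounded Laplacian matrix," arXiv:2110.12576, 2021.

[9] A. Clark, Q. Hou, L. Bushnell, and R. Poovendran, "Maximizing the smallest eigenvalue of a symmetric matrix: A submodular optimization approach," *Automatica*, vol. 95, 2018.

[10] C. Chen, H. Tong, B. A. Prakash, et al., "Node immunization on large graphs: Theory and algorithms," *IEEE Trans. Knowl. Data Eng.*, vol. 28, 2016.

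[11] S. Saha, A. Adiga, B. A. Prakash, and A. Vullikanti, "Approximation algorithms for reducing the spectral radius to control epidemic spread," *SIAM Int. Conf. Data Mining*, 2015.

[12] A. Kolla, Y. Makarychev, A. Saberi, and S.-H. Teng, "Subgraph sparsification and nearly optimal ultrasparsifiers," *STOC*, 2010.

[13] A. Guillory and J. Bilmes, "Label selection on graphs," *NIPS*, 2009.

[14] K. Andreev, C. Garrod, D. Golovin, B. Maggs, and A. Meyerson, "Simultaneous source location," *ACM Trans. Algorithms*, vol. 6, 2009.

[15] V. Cohen-Addad, S. Lattanzi, and S. Meierhans, "Algorithms and hardness for active learning on graphs," *ICML*, 2025.

[16] L. F. O. Chamon and A. Ribeiro, "Greedy sampling of graph signals," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[17] A. Nikolov, M. Singh, and U. Tantipongpipat, "Proportional volume sampling and approximation algorithms for A-optimal design," *Math. Oper. Res.*, vol. 47, 2022.

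[18] L. C. Lau, R. Wang, and H. Zhou, "Experimental design using interlacing polynomials," arXiv:2410.11390, 2024.

[19] M. Keller, D. Lenz, and R. K. Wojciechowski, *Graphs and Discrete Dirichlet Spaces*. Springer, 2021.

[20] D. S. Hochbaum and D. B. Shmoys, "A best possible heuristic for the $k$-center problem," *Math. Oper. Res.*, vol. 10, 1985.

[21] J. Plesník, "A heuristic for the $p$-center problem in graphs," *Discrete Appl. Math.*, vol. 17, 1987.

[22] R. Chandrasekaran, "A special case of the complementary pivot problem," *Opsearch*, vol. 7, 1970.

[23] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[24] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," *APPROX/RANDOM*, 2016.

[25] D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 35, 2014.

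[26] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, vol. 40, 2011.

[27] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[28] B. Awerbuch, A. V. Goldberg, M. Luby, and S. A. Plotkin, "Network decomposition and locality in distributed computation," *FOCS*, 1989.

[29] P. Youssef, "A note on column subset selection," *Int. Math. Res. Not.*, 2014.

[30] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[31] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
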